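\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{mechanism}{Mechanism}
\renewcommand{\themechanism}{$\mathcal{M}_{\arabic{mechanism}}$}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Alg}{\textsc{Alg}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\rA}{\rho^{\mathsf A}}
\newcommand{\rF}{\rho^{\mathsf F}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Non-Obvious Manipulability in\\ Additively Separable and Fractional Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

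\begin{document}
\maketitle

\begin{abstract}
In Additively Separable and Fractional Hedonic Games with unrestricted scores, every welfare-maximizing mechanism is Non-Obviously Manipulable (NOM). This can fail when scores are confined to a bounded scale. We ask how much welfare must then be given up, and we call the best approximation ratio of a deterministic NOM mechanism the \emph{price of NOM}.

We determine this price exactly, in both classes, for every number $n\ge4$ of agents and every scale $[-x,1]$ with $x>0$. For $x>1$, it is attained by a mechanism that bans an interval of coalition sizes, except for agents who get a favorite coalition. The price tends to $1$ if $x=o(n)$ and to an explicit function of $c$ if $x\sim cn$. It is infinite exactly when $x\ge n^2-5n+7$ in additively separable games, and when $x\ge 2n-5$ in fractional ones. Whenever it is finite, any approximation algorithm can be made NOM in polynomial time, losing at most this factor.

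Finally, we consider discrete scales in additively separable games. For $\{-x,0,1\}$, the price is $1+O(1/n)$ uniformly in $x$. In contrast, for $x\ge n-1$ the three scores $\{-x,-\frac12,1\}$ have the same price as the whole interval.
\end{abstract}

\section{Introduction}

\emph{Hedonic Games} \citep{DG80} model agents who are to be split into groups and who care only about the members of their own group. In \emph{Additively Separable Hedonic Games} (ASHGs) \citep{BJ02} and \emph{Fractional Hedonic Games} (FHGs) \citep{ABB19}, each agent scores the others and evaluates a coalition by the sum or the average of her scores. A designer who seeks high utilitarian welfare has to elicit these scores. Strategyproofness is too strong for this task: with scores of both signs, it excludes every bounded approximation, even on the scale $[-1,1]$ \citep{FKMZ21}.

\emph{Non-obvious manipulability} (NOM) \citep{TM20} asks only that a lie improve neither the best nor the worst case of the liar. \citet{FeFV25} proved that every optimal mechanism for ASHGs and FHGs is NOM if scores are arbitrary reals, and that a maximum matching yields a polynomial-time NOM approximation. For ASHGs with scores in $\{-x,0,1\}$, they found that optimal NOM mechanisms exist for some ranges of $x$ and not for others. \citet{FlFV25} had settled the existence question for $\{-\frac1n,1\}$ and $\{-n,1\}$, and gave a polynomial-time constant approximation for the former. \citet{FV26} obtained results of the same kind for group activity selection.

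These impossibility results concern exact optimality, and they leave open whether the loss is negligible or severe. Tight bounds on the loss caused by NOM are known for budget-feasible procurement \citep{KSTV25}, but we know of none for hedonic games in which the loss is positive. Continuous scales have also appeared to be harmless, because of the positive statement of \citet{FeFV25} for $[-1,1]$. This leads to our question: \emph{how much welfare does NOM cost on a given scale?}

\paragraph{Our Contribution.}
We call the best approximation ratio of a deterministic NOM mechanism, regardless of running time, the \emph{price of NOM}. Up to rescaling, any closed bounded interval with scores of both signs is $[-x,1]$ for some $x>0$. We compute the price exactly for all these intervals and all $n\ge4$, in both classes (Theorems~\ref{thm:large}, \ref{thm:smallA} and~\ref{thm:smallF}). Table~\ref{tab} lists some consequences.

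\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
 & ASHGs & FHGs\\
\midrule
price equal to $1$ & iff $x=1$ & iff $\frac1{n-1}\le x\le1$\\
price for $x\le1$ & $1+\frac{1-x}{n-2}$, if $x\ge\frac1{2n-3}$ & $1+\frac{\max\{0,\,1-(n-1)x\}}{n(n-2)}$\\
price for $x=o(n)$ & $1+o(1)$ & $1+o(1)$\\
limit of the price for $x=n$ & $\approx2.967$ & $2$\\
price for $n\ll x\ll n^2$ & $(1+o(1))\,x/n$ & $\infty$\\
price infinite & iff $x\ge n^2-5n+7$ & iff $x\ge2n-5$\\
\bottomrule
\end{tabular}
\caption{The price of NOM for $n\ge4$ agents and scores in $[-x,1]$.}\label{tab}
\end{table}

For $x>1$, NOM turns out to act as a constraint on coalition sizes. An agent who gives $-x$ to everybody cannot be put in coalitions of certain sizes without a large loss. NOM forces the mechanism to extend this protection to agents with mild dislikes, and we show that balancing these two losses is all that is needed. The banned sizes need not be the largest ones. In ASHGs with $x\approx0.394\,n$, an asymptotically best mechanism bans the sizes between about $0.577\,n$ and $0.866\,n$ and allows the grand coalition. In ASHGs, randomization does not remove the linear growth in $x/n$ (Proposition~\ref{prop:random}).

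Our mechanisms use an approximation algorithm as a black box. We thus obtain the exact ranges of $x$ in which the matching ratios, $n$ for ASHGs and $2$ for FHGs, are compatible with NOM (Theorem~\ref{thm:poly}). Our results also repair a step of \citet{FeFV25}. Their sufficient condition for NOM, scale-independence, does not suffice on $[-1,1]$ (Example~\ref{ex:SI}). For $n\ge4$, the optimal and the efficient NOM mechanisms that they assert for that interval do exist, by a different construction.

Lastly, we study discrete scales in ASHGs (Theorem~\ref{thm:discrete}). If $-x$ is the only negative score, the price is $1+O(1/n)$ uniformly in $x$. So the impossibility results cited above involve only a vanishing loss. For $\{-n,1\}$, this improves on the constant ratio known under strategyproofness \citep{FKV22}. On the other hand, if $x\ge n-1$, one additional score in $(-1,0)$ raises the price to that of the whole interval.

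Our upper bounds reserve special profiles to realize best and worst cases. This is the technique of golden tickets and wooden spoons of \citet{AKV24}; see also \citet{KSTV25}, and \citet{PV22} for a black-box reduction in fair division. Following $n-1$ agents who agree goes back to \citet{M99}. Our two-clique profiles are instances of the generalized octopus graphs of \citet{FlFV25}. Declarations that cancel the scores of a given agent, and manipulations by extreme scores, are used by \citet{FeFV25}.

\section{Notation and Preliminaries}

\subsection{Hedonic Games}

Let $\N=\{1,\dots,n\}$, with $n\ge4$ throughout. Agent $i$ has a weight $w_{ij}\in W$ for each $j\ne i$, where $\{-x,1\}\subseteq W\subseteq[-x,1]$ and $x>0$. Unless stated otherwise, $W=[-x,1]$. Her utility for a coalition $K\ni i$ is $u_i(K)=\sum_{j\in K\setminus\{i\}}w_{ij}$ in ASHGs, and this sum divided by $|K|$ in FHGs. A \emph{favorite} of $i$ is a coalition maximizing $u_i$. In both classes, a favorite contains nobody to whom $i$ gives a negative weight.

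The \emph{flattened weight} of the edge $\{i,j\}$ is $w_{ij}+w_{ji}$. The welfare $\SW(K)=\sum_{i\in K}u_i(K)$ is the total flattened weight inside $K$, divided by $|K|$ in FHGs. The welfare of a partition is the sum over its coalitions. We write $\opt(S)$ for the best welfare of a partition of $S$, and $\opt=\opt(\N)$. Let $t^+=\max\{t,0\}$ and
\[
v(t)=\begin{cases}t(t-1)&\text{in ASHGs},\\ (t-1)^+&\text{in FHGs},\end{cases}
\qquad\quad v_a(k)=\lfloor k/a\rfloor\,v(a)+v(k\bmod a).
\]
Thus $v(t)$ is the welfare of $t$ agents who give each other weight $1$.

\begin{observation}\label{obs}
(a) A set of $t$ agents obtains welfare at most $v(t)$, and at most $v(t-1)$ if it is split into two or more coalitions. The maximum of $\sum_Tv(|T|)$ over partitions of $k$ agents into sets $T$ of size at most $a$ is $v_a(k)$.

(b) If all flattened weights between disjoint sets $S_1,S_2$ are non-positive, then $\opt(S_1\cup S_2)=\opt(S_1)+\opt(S_2)$.
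\end{observation}
\begin{proof}
Part (a) holds because $v$ is convex and $v(0)=v(1)=0$. For (b), any $T\subseteq S_1\cup S_2$ has $\SW(T)\le\SW(T\cap S_1)^++\SW(T\cap S_2)^+$, and a coalition of negative welfare can be dissolved into singletons.
\end{proof}

Whenever we fix an agent $i$ and a coalition $K\ni i$, we write
\[
C=K\setminus\{i\},\qquad R=\N\setminus K,\qquad k=|K|,\qquad s=|C|=k-1,\qquad r=|R|=n-k.
\]
We let $P_K$ be the partition $\{K,R\}$, without $R$ if it is empty. We also set $A_k=s(s-1)+r(r-1)$. By convexity,
\begin{equation}\label{eq:A}
(n-1)(n-3)/2\ \le\ A_k\ \le\ (n-1)(n-2).
\end{equation}

\subsection{Non-Obvious Manipulability and Its Price}

A mechanism $\M$ maps each profile $\dd=(d_1,\dots,d_n)$ of declared weights in $W$ to a partition. It is deterministic unless stated otherwise. Let $Coal_i(d_i)$ be the set of coalitions that $i$ can receive when she declares $d_i$, as $\dd_{-i}$ varies.

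\begin{definition}[\citealp{TM20}]
$\M$ is \emph{NOM} if, for every agent $i$, true type $w_i$ with utility $u_i$, and declaration $d_i$,
\[
\max_{K\in Coal_i(w_i)}u_i(K)\ge\max_{K\in Coal_i(d_i)}u_i(K)
\quad\text{and}\quad
\min_{K\in Coal_i(w_i)}u_i(K)\ge\min_{K\in Coal_i(d_i)}u_i(K).
\]
A declaration violating either inequality is an \emph{obvious manipulation}.
\end{definition}

Welfare is always computed from the declared profile. For finite $\rho\ge1$, we say that $\M$ is \emph{$\rho$-approximating} if $\rho\cdot\SW(\M(\dd))\ge\opt$ at every $\dd$. Such a mechanism never returns negative welfare.

\begin{definition}[Price of NOM]
The \emph{price of NOM} is the infimum of the $\rho$ for which a $\rho$-approximating NOM mechanism exists, and $\infty$ if there is none. We denote it by $\rA(n,W)$ for ASHGs and $\rF(n,W)$ for FHGs, and by $\rA(n,x)$ and $\rF(n,x)$ if $W=[-x,1]$.
\end{definition}

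\begin{lemma}\label{lem:suff}
Suppose each agent $i$ has a non-empty family $\mathcal F_i$ of coalitions such that, for every $d_i$:
\begin{enumerate}
\item $Coal_i(d_i)$ contains $\mathcal F_i$ and a favorite of $d_i$;
\item according to $d_i$, no coalition in $Coal_i(d_i)$ is worse than the worst one in $\mathcal F_i$.
\end{enumerate}
Then $\M$ is NOM.
\end{lemma}
\begin{proof}
The truthful best case is a favorite. The truthful worst case is at least $\min_{K\in\mathcal F_i}u_i(K)$, and the worst case of any declaration is at most this value.
\end{proof}

An agent \emph{endorses} $P_K$ if she gives $1$ to the other members of her block and $-x$ to the members of the other block. Her declaration then determines $P_K$, and her block is a favorite of it.

\begin{lemma}\label{lem:endorse}
In an ASHG, suppose that all agents other than $i\in K$ endorse $P_K$. Let $S_C$ and $S_R$ be the total flattened weights between $i$ and $C$, and between $i$ and $R$. Then $S_C\ge(1-x)s$, $S_R\le(1-x)r$, and
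\[
\SW(P_K)=A_k+S_C,\qquad \opt=A_k+\max\{0,\ S_C,\ S_R,\ S_C+S_R-2xsr\}.
\]
\end{lemma}
\begin{proof}
Only the last formula needs an argument. Let $T$ be the coalition of $i$ in an optimum. We may assume that the other coalitions are $C\setminus T$ and $R\setminus T$. Suppose $p=|T\cap C|$ satisfies $0<p<s$. Moving these $p$ agents to $C\setminus T$ gains $2p(s-p)\ge2p$. It loses at most $2p$ on their edges to $i$, and otherwise cuts only negative edges. The same holds for $R$. Hence we may take $T$ to be $\{i\}$, $K$, $R\cup\{i\}$ or $\N$, which gives the four terms.
\end{proof}

\section{Negative Results for NOM Mechanisms}

A mechanism is \emph{scale-independent} if it returns the same partition on profiles whose flattened weights are positive multiples of each other. Theorem~2 of \citet{FeFV25} states that this implies NOM for arbitrary weights, non-negative weights, and weights in $[-1,1]$. The proof of the last case normalizes the whole profile, which also changes the declaration that has to stay fixed. That case of the statement does not hold. We call the declaration giving $-x$ to everybody the \emph{veto}.

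\begin{example}\label{ex:SI}
Let $x=1$, in either class. Let $\M$ return an optimum with the largest number of coalitions, breaking further ties by a fixed order on partitions. Then $\M$ is scale-independent. An agent who declares the veto has no positive flattened edge, so $\M$ always leaves her alone. Suppose her true weights all equal $-\frac12$ and she is truthful. If one agent gives her $1$ and all remaining weights are $-1$, she is paired with that agent. So the veto is an obvious manipulation.
\end{example}

\subsection{The Veto}

Let $x>1$ and $\delta=x-1$. We define the \emph{loss} $\ell(k)$ of a coalition size $k$ by $\ell(1)=0$ and, for $2\le k\le n$,
\[
\ell(k)=\frac{\delta(k-1)}{A_k}\ \text{ in ASHGs},\qquad
\ell(k)=\min_{\lambda\in\{0,1\}}\frac{\delta(k-1)+\lambda(k-2)}{k\,\bigl(\lambda(k-2)+v(n-k)\bigr)}\ \text{ in FHGs}.
\]
A fraction with denominator zero counts as $+\infty$. This happens only for $\lambda=0$.

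\begin{lemma}\label{lem:veto}
Let $x>1$, let $W$ be any scale as above, and let $\M$ be $\rho$-approximating. Then $D=\{k:\ell(k)>1-1/\rho\}$ is a possibly empty interval of integers that does not contain $1$. An agent who declares the veto never receives a coalition with size in $D$.
\end{lemma}
\begin{proof}
Put $\eta=1/\rho$. In ASHGs, $D$ is the set where the concave function $\delta(k-1)-(1-\eta)A_k$ is positive. In FHGs, both fractions are non-decreasing for $2\le k\le n-1$, since there $k-2+v(n-k)=n-3$. Moreover,
\[
\ell(n)=\frac{\delta(n-1)}{n(n-2)}+\frac1n<\frac{\delta(n-2)}{(n-1)(n-3)}+\frac1{n-1}=\ell(n-1).
\]
So $D$ is an interval in both classes.

Now let $i$ declare the veto and receive $K$ with $k\ge2$. Let $e=\SW(C)^+\le v(k-1)$, and let $B\le v(n-k)$ be the welfare of the coalitions other than $K$. Then $\opt\ge e+B$, and every flattened edge at $i$ has weight at most $-\delta$.

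In ASHGs, $\eta(e+B)\le e+B-\delta(k-1)$. Hence $\delta(k-1)\le(1-\eta)(e+B)\le(1-\eta)A_k$.

In FHGs, $\eta(e+B)\le\frac{k-1}k(e-\delta)+B$. Hence
\[
\frac{\delta(k-1)+e}{k}\le(1-\eta)\bigl(e+v(n-k)\bigr).
\]
This inequality is affine in $e\in[0,k-2]$, so it holds at one of the two endpoints. In both classes we get $\ell(k)\le1-\eta$.
\end{proof}

A similar argument applies to randomized mechanisms. Here NOM refers to the supremum and the infimum, over $\dd_{-i}$, of the expected utility, and approximation refers to expected welfare.

\begin{proposition}\label{prop:random}
In ASHGs with weights in $[-x,1]$ and $x>1$, every randomized $\rho$-approximating NOM mechanism has $\rho\ge1+\frac{x-1}{n-2}$.
\end{proposition}
\begin{proof}
If $i$ declares the veto, then $\opt=\opt(\N\setminus\{i\})\le(n-1)(n-2)$. A partition giving her $s$ companions has welfare at most $\opt-\delta s$. Thus $\mathbb E[s]\le\mu:=(1-1/\rho)(n-1)(n-2)/\delta$ at every such profile.

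Now let all true weights of $i$ be $-\frac12$. Let the others give $1$ to $i$ and $0$ to each other. The welfare is $s/2$ and $\opt=(n-1)/2$, so $\mathbb E[s]\ge(n-1)/\rho$. Since the veto is not an obvious manipulation, $(n-1)/\rho\le\mu$. This rearranges to the claim.
\end{proof}

\subsection{Ladder Instances}

The next instances turn the protection enjoyed by one declaration into a loss of welfare.

\begin{definition}[Ladder]
Let $\eps=\min\{x,1\}/n^2$ and $2\le k\le n$. In the \emph{ladder} $\mathcal I_k$, agents $1,\dots,k$ form the \emph{core} and the others are \emph{outsiders}. A core agent $i$ gives $-\eps$ to each core agent $j<i$, $2\eps$ to each core agent $j>i$, and $n\eps$ to each outsider. Outsiders give $-n^2\eps$ to everybody.
\end{definition}

\begin{lemma}\label{lem:ladder}
On $\mathcal I_k$, a $\rho$-approximating mechanism leaves all outsiders alone and splits the core into coalitions $T$ with $\rho\sum_Tv(|T|)\ge v(k)$.
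\end{lemma}
\begin{proof}
Flattened weights inside the core equal $\eps$. So a set of $t$ core agents has welfare $\frac\eps2v(t)$, and $\opt\ge\frac\eps2v(k)$. Suppose $k<n$. Every flattened edge at an outsider weighs at most $-n(n-1)\eps$. A non-singleton coalition with an outsider therefore has total weight at most $-n(n-1)\eps/2$, and welfare at most $-\frac\eps2v(n)$. The coalitions without outsiders contribute at most $\frac\eps2v(k)<\frac\eps2v(n)$, so the total would be negative. Both claims follow.
\end{proof}

\section{The Price of NOM for $x>1$}

A \emph{band} is a set of sizes $(a,b]=\{a+1,\dots,b\}$, with integers $1\le a\le b\le n$. Sizes outside the band are \emph{allowed}. Let
\[
L(a,b)=\max_{k\notin(a,b]}\ell(k),\qquad H(a,b)=\min_{k\in(a,b]}\frac{v_a(k)}{v(k)},
\]
where $1\le k\le n$ and $H(a,a)=1$.

\begin{theorem}\label{thm:large}
For both ASHGs and FHGs with $n\ge4$ and weights in $[-x,1]$, $x>1$, the price of NOM is $1/\eta^*$, where
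\[
\eta^*=\max_{1\le a\le b\le n}\min\{\,1-L(a,b),\ H(a,b)\,\}
\]
and $1/0=\infty$. If the price is finite, it is attained.
\end{theorem}

The band $(1,n]$ shows that $\eta^*\ge0$. We prove the two bounds in separate subsections.

\subsection{No Mechanism Does Better}

Let $\M$ be NOM and $\rho$-approximating. Write the set $D$ of Lemma~\ref{lem:veto} as a band $(a,b]$. By the definition of $D$, we have $1/\rho\le1-L(a,b)$. It remains to prove $1/\rho\le v_a(k)/v(k)$ for each $k\in(a,b]$.

Suppose that on $\mathcal I_k$ the mechanism forms a coalition $T$ of $t>a$ core agents. Let $i=\max T$, and take her weights in $\mathcal I_k$ as her true type. Her utility for $T$ is $-\eps(t-1)$ in ASHGs and $-\eps(t-1)/t$ in FHGs. If she declares the veto, her coalition has size at most $a$ or more than $b$.
\begin{itemize}
\item In the first case her utility is at least $-\eps(a-1)$ in ASHGs and $-\eps(a-1)/a$ in FHGs. This is strictly more than $u_i(T)$.
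\item In the second case the coalition has more than $k$ members, so it contains an outsider. Since $n\eps>(k-1)\eps$, her utility is positive.
\end{itemize}
So the veto would be an obvious manipulation. Hence all core coalitions have size at most $a$. Lemma~\ref{lem:ladder} and Observation~\ref{obs}(a) give $\rho\,v_a(k)\ge v(k)$, and therefore $1/\rho\le\eta^*$.

\subsection{A Mechanism Attaining the Bound}

\begin{lemma}\label{lem:split}
A coalition $T$ of size $k>a$ can be split in polynomial time into coalitions of size at most $a$ with total welfare at least $\frac{v_a(k)}{v(k)}\SW(T)$.
\end{lemma}
\begin{proof}
Split $T$ uniformly at random into $\lfloor k/a\rfloor$ parts of size $a$ and one of size $k\bmod a$. A given pair falls in a given part of size $t$ with probability $\frac{t(t-1)}{k(k-1)}$. In both classes, this part has expected welfare $\frac{v(t)}{v(k)}\SW(T)$. Sum over the parts, and derandomize by conditional expectations, placing one agent at a time.
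\end{proof}

Fix a band. For FHGs and $k\ge2$, let $\lambda_k$ attain the minimum in $\ell(k)$. In all other cases let $\lambda_k=1$.

\begin{definition}[Ticket]
A profile is an \emph{$(i,K)$-ticket}, for $i\in K$, if all agents in $R$ endorse $P_K$ and one of the following holds.
\begin{description}
\item[(T1)] $K$ is a favorite of $d_i$, and all agents in $C$ endorse $P_K$.
\item[(T2)] The size $k$ is allowed, and each $j\in C$ gives $-x$ to the agents in $R$, $\lambda_k$ to the other agents in $C$, and $\min\{1,-d_{ij}\}$ to $i$.
\end{description}
\end{definition}

\begin{mechanism}\label{m1}
On an $(i,K)$-ticket, return $P_K$. On any other profile, run a given algorithm \Alg, dissolve the coalitions of negative welfare into singletons, and split those with size in $(a,b]$ by Lemma~\ref{lem:split}.
\end{mechanism}

The mechanism is well defined. In an $(i,K)$-ticket, each $j\ne i$ gives $-x$ to the other block and at least $-1>-x$ to the members of her own. So her declaration determines $P_K$. If a profile is also an $(i',K')$-ticket, any $j\notin\{i,i'\}$ shows that $P_K=P_{K'}$.

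\begin{lemma}\label{lem:m1}
\ref{m1} is NOM. If \Alg\ is $\alpha$-approximating, its welfare is at least $\min\{1-L(a,b),H(a,b)/\alpha\}\cdot\opt$.
\end{lemma}
\begin{proof}
(NOM) Let $\mathcal F_i$ consist of the coalitions of $i$ with allowed size. Whatever $i$ declares, the others can give her any member of $\mathcal F_i$ by (T2), and a favorite by (T1). Conversely, at every profile each agent receives a coalition of allowed size or a favorite of her declaration. This is clear outside tickets. In a ticket, the agents in $R$ get a favorite. The agents in $K$ get a favorite under (T1) and an allowed size under (T2). So Lemma~\ref{lem:suff} applies.

(Approximation) Outside tickets, Lemma~\ref{lem:split} gives the fraction $H(a,b)/\alpha$. In a ticket, all flattened weights between $K$ and $R$ are at most $1-x<0$. Thus $\opt=\opt(K)+v(r)$, and $\SW(R)=v(r)$.

Under (T1), the weights of $i$ inside $K$ are non-negative, so the total weight in $K$ is at least $(k-1)^2$. In both classes this gives $\SW(K)\ge v(k-1)$. By Observation~\ref{obs}(a), splitting $K$ does not help, and $P_K$ is optimal.

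Under (T2), the flattened weight between $i$ and $j\in C$ is $\min\{1+d_{ij},0\}\in[-\delta,0]$. Hence $\opt=\lambda_kv(k-1)+v(r)$. For $k=1$ there is no loss. For $k\ge2$, the difference $\opt-\SW(P_K)$ is at most $\delta(k-1)$ in ASHGs and at most $(\delta(k-1)+\lambda_k(k-2))/k$ in FHGs. In both classes this equals $\ell(k)\cdot\opt$, and $\ell(k)\le L(a,b)$.
\end{proof}

Choosing an exact \Alg\ and a band that attains $\eta^*$ completes the proof of Theorem~\ref{thm:large}.

\subsection{Evaluating the Price}

\begin{corollary}\label{cor:finite}
For $x>1$, both prices exceed $1$. Moreover, $\rA(n,x)$ is finite if and only if $x<n^2-5n+7$, and $\rF(n,x)$ is finite if and only if $x<2n-5$.
\end{corollary}
\begin{proof}
An empty band has $L>0$, and a non-empty one has $H<1$. A band containing $2$ has $H=0$, and any other band has $L\ge\ell(2)$. Therefore
\begin{equation}\label{eq:two}
\eta^*\le(1-\ell(2))^+,\qquad\text{where }\ \ell(2)=\frac{x-1}{(n-2)(n-3)}\text{ in ASHGs and }\ell(2)=\frac{x-1}{2(n-3)}\text{ in FHGs}.
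\end{equation}
Conversely, if $\ell(2)<1$, the band $(2,n]$ shows that $\eta^*>0$.
\end{proof}

For $y\ge1$ and $0\le z\le1$, define
\[
h(y)=\frac{y^2}{\lfloor y\rfloor+(y-\lfloor y\rfloor)^2},\qquad
\varphi(z)=\frac z{z^2+(1-z)^2},\qquad
z(y)=\min\Bigl\{\frac1{\sqrt{2y}},\frac1y\Bigr\}.
\]

\begin{corollary}\label{cor:limit}
Let $n\to\infty$, with $x=x(n)>1$.
\begin{enumerate}
\item If $x=o(n)$, both prices tend to $1$.
\item If $x/n\to c\in(0,\infty)$, then $\rA(n,x)\to h(y)$, where $y>1$ is the unique solution of $1-1/h(y)=c\,\varphi(z(y))$. Moreover,
\[
\frac1{\rF(n,x)}\to\sup_{a\in\{1,2,\dots\}}\min\Bigl\{1-\frac1a,\ 1-c\Bigl(1-\frac1a\Bigr)\Bigr\}.
\]
\item If $x/n\to\infty$ and $x=o(n^2)$, then $\rA(n,x)=(1+o(1))\,x/n$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app}. In ASHGs the limit is $2$ for $c=\frac12$, about $2.967$ for $c=1$, and $3$ for $c=\frac{10}9$. It is approached by banning the sizes between $z(y)n$ and $y\,z(y)n$. For $c<\frac12$ this band ends before $n$. For instance, $y=\frac32$ corresponds to $c=\frac49(\frac5{\sqrt3}-2)\approx0.394$, to the limit $\frac95$, and to the band from $n/\sqrt3$ to $\sqrt3\,n/2$.

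\section{The Price of NOM for $x\le1$}

Let $\gamma=1-x\ge0$. In this range no size needs to be banned, and the loss comes from agents who exaggerate their likes.

\begin{lemma}\label{lem:alone}
Let $x\le1$, in either class, and let $\M$ be NOM and $\rho$-approximating. For each $i$ there is a profile at which $i$ gives $1$ to everybody and is left alone.
\end{lemma}
\begin{proof}
Let all true weights of $i$ be $x/2$. If the others declare the veto, all flattened weights are negative, so $\M$ returns singletons. Her truthful worst case is therefore $0$. Every non-singleton coalition gives her positive utility, so by NOM every declaration must leave her alone at some profile.
\end{proof}

\subsection{Additively Separable Games}

For $1\le k\le n$, with $s=k-1$ and $r=n-k$, let
\[
G(k)=\frac{r(\gamma-2xs)}{A_k+\gamma s},\qquad\text{so that}\qquad G(1)=\frac\gamma{n-2}.
\]

\begin{theorem}\label{thm:smallA}
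For $n\ge4$ and $0<x\le1$, we have $\rA(n,x)=1+\max_kG(k)\le1+\frac2{n-3}$, and the price is attained. If $x\ge\frac1{2n-3}$, it equals $1+\frac{1-x}{n-2}$.
\end{theorem}

\begin{mechanism}\label{m2}
If at least $n-1$ agents endorse the same partition $P_K$, return it. Otherwise, run \Alg.
\end{mechanism}

\begin{proof}[Proof of Theorem~\ref{thm:smallA}]
(Properties of $G$) By \eqref{eq:A}, $G(k)\le r/A_k\le2/(n-3)$. Using $n-2=r+s-1$, we have the identities
\begin{equation}\label{eq:id}
A_k-(r-s)(n-2)=2s(s-1),\qquad r(n-2)-A_k=s(r-s+1).
\end{equation}
If $x\ge\frac1{2n-3}$, then $\gamma\le2x(n-2)$, so $\gamma s(r-s+1)\le2xsr(n-2)$. By the second identity, $r(\gamma-2xs)(n-2)\le\gamma A_k$. Hence $G(k)\le G(1)$ for all $k$ in this range.

(Upper bound) \ref{m2} is well defined, as two sets of $n-1$ agents intersect. Each agent can receive every coalition containing her, whatever she declares, so \ref{m2} is NOM by Lemma~\ref{lem:suff}. Suppose all agents other than $i$ endorse $P_K$, where $K$ is the block of $i$. By Lemma~\ref{lem:endorse}, $\SW(P_K)\ge A_k+\gamma s$ and
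\[
\opt-\SW(P_K)\le\max\{0,\ \gamma(r-s),\ r(\gamma-2xs)\}.
\]
The first identity in \eqref{eq:id} gives $\gamma(r-s)\le G(1)A_k$. Thus $\opt/\SW(P_K)\le1+\max\{G(1),G(k)\}$. An exact \Alg\ gives the upper bound.

(Lower bound) For $x=1$ there is nothing to prove. Let $x<1$, and let $\M$ be NOM and $\rho$-approximating. Take the profile of Lemma~\ref{lem:alone}, and let $t\le n-1$ be the largest size among the coalitions other than $\{i\}$. The welfare is at most $(n-1)(t-1)$. Adding $i$ to a coalition of size $t$ gains at least $\gamma t$. So $(\rho-1)(n-1)(t-1)\ge\gamma t$, which implies $\rho\ge1+G(1)$.

It remains to consider a size $k$ with $G(k)>G(1)$. Then $2\le k<n$ and $x<\frac1{2n-3}$, and the latter gives $G(k)>G(1)\ge x$. Suppose that $\rho<1+G(k)$. Let $K=\{1,\dots,k\}$ and $i=k$, and let $d_i$ give $-x$ to $C$ and $1$ to $R$.

We claim that $K\notin Coal_i(d_i)$. Otherwise $\M$ returns some $\pi\ni K$ at a profile where $i$ declares $d_i$. Let $\Delta\le r(r-1)$ count the ordered pairs in $R$ that $\pi$ separates, and put $Z=A_k+\gamma s$. Then $\SW(\pi)\le Z-\Delta$, and $Z-\Delta>0$. Comparing $\pi$ with the grand coalition, we get
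\[
(\rho-1)(Z-\Delta)\ \ge\ \opt-\SW(\pi)\ \ge\ r(\gamma-2xs)-x\Delta\ =\ G(k)Z-x\Delta\ \ge\ G(k)(Z-\Delta),
\]
a contradiction.

In the ladder $\mathcal I_k$, the core $K$ is the unique worst coalition of agent $k$. Since $d_i$ avoids $K$, NOM implies that $\M$ does not form $K$ on $\mathcal I_k$. Lemma~\ref{lem:ladder} gives $\rho\,v(k-1)\ge v(k)$. This is impossible for $k=2$, and for $k\ge3$ it means $\rho\ge1+\frac2{s-1}$. But $r(s-1)\le\max\{s(s-1),r(r-1)\}\le A_k$. So $\rho\ge1+r/A_k\ge1+G(k)$, again a contradiction.
\end{proof}

\subsection{Fractional Games}

\begin{theorem}\label{thm:smallF}
For $n\ge4$ and $0<x\le1$, we have
\[
\rF(n,x)=1+\frac{(1-(n-1)x)^+}{n(n-2)},
\]
and the price is attained.
\end{theorem}

For $i\in K$, let $\Gamma(i,K)$ be the following flattened graph. The edges inside $K$ and all edges at $i$ have weight $\gamma$. The edges inside $R$ have weight $2$, and those between $C$ and $R$ have weight $-2x$.

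\begin{mechanism}\label{m3}
If the flattened graph of the profile is $\Gamma(i,K)$ for some $i\in K$, return $P_K$. Otherwise, run \Alg.
\end{mechanism}

The graph determines $R$, so \ref{m3} is well defined. If there are edges of weight $2$, then $R$ is the set of their endpoints. Otherwise, $R$ consists of the common endpoint of the $n-2\ge2$ negative edges, or is empty if there are no negative edges. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:gamma}
If $k\ge2$, then $P_K$ is optimal in the FHG with flattened graph $\Gamma(i,K)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:smallF}]
(Upper bound) Whatever $i$ declares, the others can produce $\Gamma(i,K)$ for any $K\ni i$. Each $j$ declares $d_{ji}=\gamma-d_{ij}\in[-x,1]$, and every other edge is shared equally between its endpoints. So \ref{m3} is NOM by Lemma~\ref{lem:suff}. With an exact \Alg, Lemma~\ref{lem:gamma} shows that welfare can be lost only for $K=\{i\}$. In that case $\SW(P_K)=n-2$, and no partition with two or more coalitions is better. The grand coalition has welfare
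\[
\frac{(n-1)(n-2)+\gamma(n-1)}n=n-2+\frac{1-(n-1)x}n,
\]
which gives the stated ratio.

(Lower bound) Assume $x<\frac1{n-1}$, and take the profile of Lemma~\ref{lem:alone}. The returned welfare is at most $n-2$. Take a returned coalition other than $\{i\}$, of size $t$ and welfare $e\le t-1$. Adding $i$ to it gains at least
\[
\frac{te+\gamma t}{t+1}-e\ \ge\ \frac{1-xt}{t+1}\ \ge\ \frac{1-(n-1)x}n.
\]
Hence $(\rho-1)(n-2)\ge(1-(n-1)x)/n$.
\end{proof}

\section{Efficient NOM Mechanisms}

We now assume that $x$ and the weights are rational. A maximum-weight matching of the flattened graph is $n$-approximating in ASHGs and $2$-approximating in FHGs. This is the approximation part of Theorem~4 of \citet{FeFV25}, which does not use scale-independence.

\begin{theorem}\label{thm:poly}
Let $n\ge4$, and let the weights lie in $[-x,1]$ with $x>0$.
\begin{enumerate}
\item In either class, suppose the price $\rho$ is finite. Any polynomial-time $\alpha$-approximating algorithm yields a polynomial-time $\alpha\rho$-approximating NOM mechanism. For $x\le1$, the ratio improves to $\max\{\alpha,\rho\}$.
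\item An $n$-approximating NOM mechanism for ASHGs exists if and only if $x\le1+\frac{(n-1)(n-2)(n-3)}n$. A $2$-approximating NOM mechanism for FHGs exists if and only if $x\le n-2$. In both cases, it can be made to run in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
The special profiles of all three mechanisms can be recognized in polynomial time. For tickets, try each $i$, read $P_K$ from the declaration of another agent, and check the conditions. The best utility of $i$ is found by sorting her weights. The best band is found by enumeration. Part~1 now follows from Lemma~\ref{lem:m1} and the analyses of \ref{m2} and \ref{m3}.

For Part~2, let $\alpha=n$ in ASHGs and $\alpha=2$ in FHGs, and let \Alg\ be the matching. If $x\le1$, the price is at most $\alpha$ and Part~1 applies. If $x>1$, the stated conditions say that $\ell(2)\le1-1/\alpha$, which is necessary by \eqref{eq:two}. For sufficiency, use \ref{m1} with the band $(2,n]$. A matching is never split, and tickets lose a fraction at most $\ell(2)$.
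\end{proof}

\section{The Price of NOM in Discrete Settings}

Restricting the scale need not preserve NOM, since it removes declarations of the other agents too. In ASHGs, however, it cannot raise the price as long as the two endpoints are kept.

\begin{theorem}\label{thm:discrete}
Consider ASHGs with $n\ge4$, $x>0$ and $\{-x,1\}\subseteq W\subseteq[-x,1]$.
\begin{enumerate}
\item $\rA(n,W)\le\rA(n,x)$.
\item Equality holds if $x\ge n-1$ and $W$ contains a weight in $(-1,0)$.
\item If $-x$ is the only negative weight in $W$ and $n\ge8$, then $\rA(n,W)\le1+\frac4{n-7}$.
\item For each fixed $x>1$, $\rA(n,\{-x,0,1\})=1+\Theta(1/n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) For $x\le1$, endorsements use only the weights $-x$ and $1$, so \ref{m2} works over $W$. For $x>1$, replace (T2) in \ref{m1} by the condition that $k$ is allowed and all agents in $C$ endorse $P_K$. Every agent other than $i$ still determines $P_K$, and the proof of NOM is unchanged. In Lemma~\ref{lem:endorse} we now have $S_R\le0$, so $\opt=A_k+S_C^+$. Since $S_C\ge-\delta s$, such a ticket loses a fraction at most $\ell(k)$, as before.

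(2) Let $-\theta\in W$ with $0<\theta<1$, and let $\M$ be NOM and $\rho$-approximating over $W$. Since $\ell(n)=\delta/(n-2)\ge1$, the set $D$ of Lemma~\ref{lem:veto} is a band $(a,n]$, and $1/\rho\le1-L(a,n)$. Fix $k\in(a,n]$. Let $w_{ij}=1$ if $i<j\le k$, and $w_{ij}=-\theta$ otherwise. The agent of largest index in a coalition $T$ has utility $-\theta(|T|-1)$, while the veto guarantees her at least $-\theta(a-1)$. So all returned coalitions have size at most $a$. Flattened weights are $1-\theta$ inside $\{1,\dots,k\}$ and negative elsewhere. Hence $\rho\,v_a(k)\ge v(k)$, and $1/\rho\le\eta^*$ follows.

(3) For $x\le1$, use Part~1 and Theorem~\ref{thm:smallA}. Otherwise, let $t=\lceil(n-1)/x\rceil$ if $x\le2n-3$, and $t=0$ if $x>2n-3$. In both cases $t\le n-1$ and $xt\le2(n-1)$. Use the tickets of Part~1 for the band $(t+1,n]$, and return an optimum, without splitting, on all other profiles.

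Let $\mathcal F_i$ consist of the coalitions of $i$ with size at most $t+1$. If $d_i$ has $m$ negative entries, the worst member of $\mathcal F_i$ is worth $-x\min\{m,t\}$ to her. Every coalition is worth at least $-xm$. To apply Lemma~\ref{lem:suff}, it thus suffices to show that $i$ gets at least $-xt$ in an optimum. There, the flattened edges between $i$ and her companions have non-negative sum, as otherwise isolating her would increase the welfare. Hence her utility is at least $-(n-1)$, which suffices for $x\le2n-3$. For $x>2n-3$, a weight $-x$ for a companion would make that sum at most $2n-3-x<0$. So her utility is non-negative, and the mechanism is NOM.

By \eqref{eq:A}, a ticket loses a fraction at most $2xt/((n-1)(n-3))\le4/(n-3)$. The ratio is therefore at most $(n-3)/(n-7)$.

(4) The upper bound is Part~3. Let $\M$ be NOM and $\rho$-approximating. By Lemma~\ref{lem:veto} and \eqref{eq:A}, the veto guarantees at most $\mu=(1-1/\rho)n^2/\delta$ companions. Take a set $Q$ of $q=\lfloor n/(2+2x)\rfloor$ agents who give $-x$ to each other. Let the agents outside $Q$ give $1$ to the members of $Q$, and let all other weights be $0$. The grand coalition has welfare at least $q(n-q)-xq^2\ge qn/2$. By NOM, no returned coalition contains more than $\mu+1$ members of $Q$, so the returned welfare is at most $n(\mu+1)$. Thus $\rho(\mu+1)\ge q/2$. Either $\rho\ge2$ or $\mu\ge q/4-1$, and both imply $\rho=1+\Omega(1/n)$.
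\end{proof}

For example, as $n$ grows, the price tends to $1$ on $\{-n,0,1\}$ and to about $2.967$ on $\{-n,-\frac12,1\}$. For $x\ge n^2-5n+7$, the same change of the middle score makes the price infinite.

\section{Conclusions and Future Work}

We determined the welfare cost of NOM in ASHGs and FHGs on every interval $[-x,1]$, for $n\ge4$. The cost is small unless the negative end of the scale is at least of order $n$ times the positive end. In ASHGs, it is then caused by agents who can report a mild dislike as an extreme one, rather than by the continuity of the scale.

For randomized mechanisms we proved only the lower bound of Proposition~\ref{prop:random}, and their exact price remains open. So does the price of discrete scales in FHGs. Our mechanisms treat a few profiles specially, and it would be interesting to know how the price changes if they must also be scale-independent.

\begin{thebibliography}{99}
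\bibitem[Archbold et~al.(2024)]{AKV24} T.~Archbold, B.~de~Keijzer, and C.~Ventre. Willy Wonka mechanisms. arXiv:2402.08314, 2024.
\bibitem[Aziz et~al.(2019)]{ABB19} H.~Aziz, F.~Brandl, F.~Brandt, P.~Harrenstein, M.~Olsen, and D.~Peters. Fractional hedonic games. \emph{ACM Transactions on Economics and Computation}, 7(2), 2019.
\bibitem[Bogomolnaia and Jackson(2002)]{BJ02} A.~Bogomolnaia and M.~O. Jackson. The stability of hedonic coalition structures. \emph{Games and Economic Behavior}, 38(2), 2002.
\bibitem[de~Keijzer et~al.(2025)]{KSTV25} B.~de~Keijzer, G.~Sch\"afer, A.~Tsikiridis, and C.~Ventre. The effectiveness of golden tickets and wooden spoons for budget-feasible mechanisms. arXiv:2502.12306, 2025.
\bibitem[Dr\`eze and Greenberg(1980)]{DG80} J.~H. Dr\`eze and J.~Greenberg. Hedonic coalitions: Optimality and stability. \emph{Econometrica}, 48(4), 1980.
\bibitem[Ferraioli et~al.(2025)]{FeFV25} D.~Ferraioli, M.~Fomenko, and G.~Varricchio. Non-obvious manipulability in additively separable and fractional hedonic games. arXiv:2505.13642, 2025.
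\bibitem[Flammini et~al.(2021)]{FKMZ21} M.~Flammini, B.~Kodric, G.~Monaco, and Q.~Zhang. Strategyproof mechanisms for additively separable and fractional hedonic games. \emph{Journal of Artificial Intelligence Research}, 70:1253--1279, 2021.
\bibitem[Flammini et~al.(2022)]{FKV22} M.~Flammini, B.~Kodric, and G.~Varricchio. Strategyproof mechanisms for friends and enemies games. \emph{Artificial Intelligence}, 302, 2022.
\bibitem[Flammini et~al.(2025)]{FlFV25} M.~Flammini, M.~Fomenko, and G.~Varricchio. Non-obvious manipulability in hedonic games with friends appreciation preferences. arXiv:2501.00976, 2025.
\bibitem[Fomenko and Varricchio(2026)]{FV26} M.~Fomenko and G.~Varricchio. Non-obvious manipulability in the additively separable group activity selection problem. arXiv:2606.05048, 2026.
\bibitem[Maskin(1999)]{M99} E.~Maskin. Nash equilibrium and welfare optimality. \emph{Review of Economic Studies}, 66(1), 1999.
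\bibitem[Psomas and Verma(2022)]{PV22} A.~Psomas and P.~Verma. Fair and efficient allocations without obvious manipulations. arXiv:2206.11143, 2022.
\bibitem[Troyan and Morrill(2020)]{TM20} P.~Troyan and T.~Morrill. Obvious manipulations. \emph{Journal of Economic Theory}, 185, 2020.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
(1) Use an empty band. By \eqref{eq:A}, $\ell(k)\le2x/(n-3)$ in ASHGs. Taking $\lambda=1$ gives $\ell(k)\le x/(n-3)$ in FHGs.

\medskip\noindent(2, ASHGs) The function $h$ is continuous and increases strictly from $h(1)=1$ to infinity. Since $1/\varphi(z)=2z+1/z-2$, the function $\varphi$ increases up to $1/\sqrt2$, decreases afterwards, and satisfies $\varphi(z)=\varphi(1/(2z))$ for $\frac12\le z\le1$. Hence $\varphi(z(y))$ decreases to $0$, and the equation has a unique solution $y>1$.

Put $z=z(y)$. Then $yz=\min\{1/(2z),1\}$. On $[0,1]$, we thus have $\varphi\ge\varphi(z)$ on $[z,yz]$ and $\varphi\le\varphi(z)$ elsewhere. Let $a_0=\lfloor zn\rfloor$ and $b_0=\lfloor yzn\rfloor$. Uniformly in $k$,
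\[
\ell(k)=c\,\varphi(k/n)+o(1),\qquad\text{and}\qquad \frac{v_{a_0}(k)}{v(k)}=\frac1{h(k/a_0)}+o(1)\ \text{ for }k>a_0.
\]
The band $(a_0,b_0]$ gives $\eta^*\ge\min\{1-c\varphi(z),1/h(y)\}-o(1)=1/h(y)-o(1)$.

Conversely, consider any band $(a,b]$. If it misses an integer in $[zn,yzn]$, then $1-L(a,b)\le1-c\varphi(z)+o(1)=1/h(y)+o(1)$. Otherwise $a\le a_0$ and $b_0\in(a,b]$. By Observation~\ref{obs}(a), $v_a(k)$ is non-decreasing in $a$. So $H(a,b)\le v_{a_0}(b_0)/v(b_0)=1/h(y)+o(1)$.

\medskip\noindent(2, FHGs) Uniformly in $k\ge2$, the fraction with $\lambda=1$ equals $c(1-1/k)+o(1)$, and the one with $\lambda=0$ is at least $\delta(1-1/k)/n$. Hence $\ell(k)=c(1-1/k)+o(1)$. Next,
\[
\frac{v_a(k)}{v(k)}=1-\frac{\lfloor(k-1)/a\rfloor}{k-1}\ge1-\frac1a,
\]
with equality at $k=a+1$. So every non-empty band has $H(a,b)=1-1/a$. Among these bands it is best to take $b=n$, which gives $L(a,n)=c(1-1/a)+o(1)$. An empty band has value $1-c+o(1)$, and $1-c$ is the limit of the expression in the statement as $a\to\infty$. The formula follows.

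\medskip\noindent(3) Proposition~\ref{prop:random} gives the lower bound. For the upper bound, fix $\theta\in(0,1)$ and let $a=\lfloor(1-\theta)n^2/x\rfloor$. Then $a\to\infty$ and $a=o(n)$, so
\[
L(a,n)\le\frac{xa}{(n-a)(n-a-1)}\le1-\theta+o(1).
\]
For $k>a$, let $q=\lfloor k/a\rfloor\ge1$. Then
\[
\frac{v_a(k)}{v(k)}\ge\frac{qa(a-1)}{(q+1)^2a^2}\ge\frac{1-1/a}{q+3}\ge\frac{1-1/a}{n/a+3}.
\]
Since $x/n\to\infty$, the price is at most $(1+o(1))\frac x{(1-\theta)n}$. As $\theta$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
If $r=0$, all flattened weights equal $\gamma\ge0$, and the grand coalition is optimal. Let $r\ge1$, so that $\SW(P_K)=\gamma s/2+r-1$. In an arbitrary partition, let the coalition $T$ of $i$ contain $p$ agents of $C$ and $q$ agents of $R$. By Observation~\ref{obs}, the other coalitions contribute at most $\gamma(s-p-1)^+/2+(r-q-1)^+$. Dropping the negative edges, we have
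\[
\SW(T)\le\frac{\gamma p(p+1)/2+q(q-1+\gamma)}{p+q+1}.
\]
In each of the following cases, the total is at most $\gamma s/2+r-1$.
\begin{itemize}
\item If $q<r$, then $\SW(T)\le\gamma p/2+q$.
\item If $q=r$ and $p=0$, then $\SW(T)\le r-1+\frac{\gamma r-(r-1)}{r+1}\le r-1+\gamma/2$. The other coalitions contribute at most $\gamma(s-1)/2$, as $s\ge1$.
\item If $q=r\ge2$ and $p\ge1$, then $\SW(T)\le\gamma p/2+\frac{r^2}{r+2}\le\gamma p/2+r-1$.
\item If $q=r=1$ and $p\ge2$, then $\SW(T)\le\frac{\gamma(p^2+p+2)}{2(p+2)}\le\gamma p/2$.
\item If $q=r=1$ and $p=1$, then $\SW(T)\le2\gamma/3$. The other coalitions contribute at most $\gamma(s-2)/2$, as $s=n-2\ge2$.\qedhere
\end{itemize}
\end{proof}

\end{document}
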